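\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}

\title{\bfseries Minimax robust matrix completion under weak and heterogeneous moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax rate for completing a bounded $d_1\times d_2$ matrix of rank $r$ from $n\le d_1d_2$ noisy entries, when the conditional $\alpha$-th moment of the noise, $1<\alpha\le2$, is bounded only in $L_k$ over the entries. Li, Tang and Zhang (2021) treated $k=\log d$, where $d=d_1\vee d_2$, and obtained the Frobenius error $\sqrt r\,(d\log d/n)^{1-1/\alpha}$. We cover every $k\ge1$ and find a second phase transition at $k=2/(2-\alpha)$. Above this value the rate is $(rd/n)^{1-1/\alpha}$. Below it the exponent drops to $(\alpha-1)/\{2(\alpha-1+1/k)\}$. The upper and lower bounds agree up to absolute constants, with no logarithmic factor. The estimator is a convex program applied after row- and column-wise truncation, and it can be tuned without knowing $\alpha$, $k$, the noise level or the rank.
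\end{abstract}

\section{Introduction}

Matrix completion was first analyzed under light-tailed noise, and much subsequent work has aimed at replacing this assumption by moment conditions. Consider a bounded $d_1\times d_2$ matrix of rank $r$ observed at $n$ random entries, and let $d=d_1\vee d_2$. Koltchinskii et al.\ (2011)\cite{KLT} and Negahban and Wainwright (2012)\cite{NW} obtained the error $\sqrt{rd\log d/n}$ for sub-exponential noise. Fan et al.\ (2021)\cite{FWZ} reached the same rate with slightly more than two moments by truncating the responses, and Minsker (2018)\cite{Minsker} did so with finite variance. Wang and Fan (2022)\cite{WF} studied finite-variance noise for incoherent matrices. Liu and Weng (2024)\cite{LW} removed the factor $\log d$ for the Huber estimator when the conditional variance is bounded, provided that the noise is symmetric, or has more than two moments, or the matrix is far from square.

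Without a variance, the exponent $1/2$ becomes $1-1/\alpha$, where $\alpha\in(1,2]$ is the number of finite moments. See Devroye et al.\ (2016)\cite{DLLO} for mean estimation, and Sun et al.\ (2020)\cite{SZF} and Tajdini et al.\ (2026)\cite{TLSJ} for linear regression. The work closest to ours is Li et al.\ (2021)\cite{LTZ}. Their Theorem 1 shows that the estimator of \cite{FWZ} has error of order
\begin{equation}\label{old}
\sqrt r\left(\frac{d\log d}{n}\right)^{1-1/\alpha}
\quad\text{if}\quad
\E\Big[\E\big(|\varepsilon|^\alpha\mid X\big)^{k}\Big]\le M_\alpha\ \text{ with } k=\log d,
\end{equation}
where $\varepsilon$ is the noise and $X$ indicates the sampled entry. They suggested that this rate is sharp and left the matter open.

Since there are at most $d^2$ entries, the condition in (\ref{old}) amounts to a uniform bound on the conditional moment. Uniform bounds are also imposed in \cite{LW,TLSJ}, and in the general minimax theory of Li and Neykov (2026)\cite{LN}, who point out that an unconditional variance bound would not suffice for their results. Han and Wellner (2019)\cite{HW} showed that least squares can be slow when covariate-dependent errors satisfy only unconditional moment bounds. In matrix completion, a uniform bound means that the noisiest entry determines the guarantee for the whole matrix. This leads to the following question.

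\emph{How small can $k$ be, and what is the optimal rate for each pair $(\alpha,k)$?}

We answer it for all $\alpha\in(1,2]$ and $k\in[1,\infty]$ in the completion regime $n\le d_1d_2$. The constant $k=2/(2-\alpha)$ already gives the rate $(rd/n)^{1-1/\alpha}$, which is smaller than (\ref{old}) by the factor $r^{1/\alpha-1/2}(\log d)^{1-1/\alpha}$. For every smaller $k$, down to the plain condition $\E|\varepsilon|^\alpha\le\sigma^\alpha$, the optimal rate is strictly slower, and we identify it. One polynomial-time procedure attains all these rates. It gives each row and each column its own data-driven truncation level, so that noisier rows are truncated more severely.

Section \ref{sec2} presents the estimator, the upper and lower bounds, and the tuning rule. Section \ref{sec3} discusses what remains open. The proofs are in Appendix A.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, $d=d_1\vee d_2$, $d_0=d_1\wedge d_2$ and $N=d_1d_2$, and we assume $d\ge2$. A \emph{cell} is an element of $[d_1]\times[d_2]$. A \emph{line} is a row or a column, regarded as a set of cells. For a matrix $A$, the largest absolute entry is $\|A\|_{\max}$, and the Frobenius, nuclear and operator norms are $\|A\|_F$, $\|A\|_\star$ and $\|A\|_{\op}$. The trace inner product is $\langle\cdot,\cdot\rangle$. The factorization norm $\gamma_2(A)$ is the minimum, over $A=A_1A_2^T$, of the product of the largest Euclidean row norms of $A_1$ and $A_2$. Let $\psi_s(y)=\operatorname{sign}(y)(|y|\wedge s)$. For a random variable $Z$, $\|Z\|_t$ is its $L_t$ norm. The letters $c,C,C_0,C_1,\dots$ and the constants implied by $\lesssim$ and $\asymp$ are absolute. In particular they do not depend on $\alpha$ or $k$.

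\section{Parameter matrix estimation under heterogeneous noise}\label{sec2}

\subsection{Matrix completion with row- and column-wise truncation}

We observe i.i.d.\ copies $(X_i,y_i)$, $i\in[n]$, of
\begin{equation}\label{model}
y=\langle X,\Theta^\star\rangle+\varepsilon,\qquad \E(\varepsilon\mid X)=0,
\end{equation}
where $X=\sqrt N e_je_l^T$ and the cell $(j,l)$ is uniformly distributed. The cell of $X_i$ is denoted by $x_i$. Given a rank bound $r\ge1$, put
\[
(\bar r,t)=\begin{cases}(r,\ r\sqrt d),& n\le N,\\ (r\log 2d,\ r\log 2d),& n>N,\end{cases}
\qquad\qquad \eta=\frac{\bar rd}{n}.
\]
Given also an entry bound $R>0$ and a target accuracy $\rho>0$, put
\[
\tau_0=\frac{\rho^2}{R\eta},\qquad \tau_1=\frac{\rho}{\eta},\qquad \Lambda=\frac{n\rho}{\sqrt{\bar rN}}.
\]
Split each response into $y_i^\circ=\psi_{2\tau_0}(y_i)$ and the excess $z_i=y_i-y_i^\circ$. For each line $v$ define
\begin{equation}\label{thr}
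\widehat\tau_v=\max\Big\{s\in[0,\tau_1]:\ \sum_{i\le n:\,x_i\in v}z_i^2\wedge s^2\le9\Lambda^2\Big\}.
\end{equation}
For a cell $x$, let $\widehat\tau_x$ be the smaller of the levels of its row and its column. Set $\widetilde z_i=\psi_{\widehat\tau_{x_i}}(z_i)$ and $\widehat\Sigma=\frac1n\sum_{i\le n}(y_i^\circ+\widetilde z_i)X_i$. The estimator is
\begin{equation}\label{est}
\widehat\Theta=\underset{\|\Theta\|_{\max}\le R/\sqrt N,\ \ \gamma_2(\Theta)\le R\sqrt{r/N}}{\operatorname{argmin}}
\Big\{\|\Theta\|_F^2-2\langle\widehat\Sigma,\Theta\rangle+\lambda\|\Theta\|_\star\Big\}.
\end{equation}
The levels (\ref{thr}) are found by sorting, and (\ref{est}) is a semidefinite program.

\begin{theorem}\label{thm1}
Let $\alpha\in(1,2]$ and $k\in[1,\infty]$. In model (\ref{model}), assume that

(1) $\|\Theta^\star\|_{\max}\le R/\sqrt N$ and $\operatorname{rank}(\Theta^\star)\le r$;

(2) $\big\|\E(|\varepsilon|^\alpha\mid X)\big\|_k\le\sigma^\alpha$.

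\noindent Define
\begin{equation}\label{rate}
\theta=\min\Big\{1,\ \frac{\alpha}{2(\alpha-1+1/k)}\Big\},\qquad
\rho^\star=R\sqrt\eta+R^{1-\theta}\big(\sigma\eta^{1-1/\alpha}\big)^\theta .
\end{equation}
There are absolute constants $C_1,C_2$ such that, for any $n\ge1$, any $\rho\ge\rho^\star$ and $\lambda=C_1\rho/\sqrt r$, with probability at least $1-e^{-t}$,
\[
\|\widehat\Theta-\Theta^\star\|_F\le C_2(\rho\wedge R)
\qquad\text{and}\qquad
\|\widehat\Theta-\Theta^\star\|_\star\le C_2\sqrt r\,(\rho\wedge R).
\]
\end{theorem}

\begin{remark}
Let $k_\alpha=2/(2-\alpha)$, with $k_2=\infty$. For $n\le N$,
\[
\rho^\star=R\sqrt{\frac{rd}n}+
\begin{cases}
\sigma\,(rd/n)^{\frac{\alpha-1}{\alpha}},& k\ge k_\alpha,\\[3pt]
R^{1-\theta}\sigma^\theta\,(rd/n)^{\frac{\alpha-1}{2(\alpha-1+1/k)}},& 1\le k<k_\alpha .
\end{cases}
\]
For example, when $\alpha=3/2$, the value $k=4$ is as good as a uniform bound. When only $\E|\varepsilon|^\alpha\le\sigma^\alpha$ is known, the second term is $\sqrt{R\sigma}\,(rd/n)^{(\alpha-1)/(2\alpha)}$.
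\end{remark}

\begin{remark}
The assumption of Li et al.\ (2021)\cite{LTZ} implies condition (2) with $k=\infty$ and $\sigma^\alpha=e^2M_\alpha^{1/\log d}$. In this notation their bound is of order $\delta(\sigma+R)\sqrt r(d\log d/n)^{1-1/\alpha}$, with failure probability about $d^{1-\delta}$. For $n\le N$, Theorem \ref{thm1} lowers the power of $r$ when $\alpha<2$, removes the logarithm, and attaches $R$ only to the faster term $\sqrt{rd/n}$. Its failure probability is $e^{-r\sqrt d}$. For $n>N$, applying it with $r\vee\delta$ in place of $r$ gives failure probability at most $(2d)^{-\delta}$ and keeps the gains in $r$ and $R$. Their conditions on $\|\Theta^\star\|_F$ and on the spikiness ratio are not needed. For $\alpha=2$, $k=\infty$ and $n\le N$, we obtain $(\sigma+R)\sqrt{rd/n}$ under uniform sampling without the additional conditions of \cite{LW}.
\end{remark}

\begin{remark}
Several ingredients have earlier sources. The objective in (\ref{est}) is that of \cite{KLT}. The norm $\gamma_2$ was used for matrix completion in \cite{SS,CZ}, and together with the nuclear norm in \cite{FLTZ}. Choosing a level from a censored second moment is in the spirit of \cite{WZZZ}. Regularizing a random matrix by modifying heavy rows and columns goes back to \cite{FO,KMO}, and was developed for i.i.d.\ heavy-tailed entries in \cite{RV,JSS}. Our treatment of the exceptional observations is modelled on the graph decomposition of \cite{LLV}. What has to be added here is control of the bias and the fluctuation caused by the data-dependent levels (\ref{thr}), for noise that is asymmetric and differs from cell to cell.
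\end{remark}

\subsection{Minimax lower bound}

Let $\mathcal P$ be the set of distributions of the form (\ref{model}) that satisfy conditions (1) and (2).

\begin{theorem}\label{thm2}
Let $\alpha\in(1,2]$, $k\in[1,\infty]$, $\sigma\ge0$, $R>0$, $r\in[d_0]$ and $rd\le n\le N$. There is an absolute constant $c>0$ such that every estimator $\widetilde\Theta$ satisfies
\[
\sup_{\mathcal P}\ \PP\Big(\|\widetilde\Theta-\Theta^\star\|_F\ge c\,(\rho^\star\wedge R)\Big)\ge\frac1{16}.
\]
\end{theorem}

\begin{remark}
Thus $\rho^\star\wedge R$ is the minimax rate, jointly in all the parameters. The proof also explains the value $k_\alpha$. Suppose $d_1\ge d_2$ and place the signal and the noise on a fraction $\pi$ of the columns. There are still $rd$ unknowns, but only $\pi n$ useful observations, and the noise scale may be as large as $\sigma\pi^{-1/(\alpha k)}$. The resulting error is of order
\[
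\sqrt\pi\,\min\big\{R,\ \sigma\pi^{-1/(\alpha k)}(\eta/\pi)^{1-1/\alpha}\big\}.
\]
The total power of $\pi$ in the second term is $(1/k_\alpha-1/k)/\alpha$. Concentrating the noise therefore makes the problem harder exactly when $k<k_\alpha$.
\end{remark}

\subsection{Data-driven choice of the tuning parameters}

The estimator (\ref{est}) depends on $(\alpha,k,\sigma)$ only through $\rho$. We select $(r,\rho)$ by a median-of-means tournament, following Birg\'e (2006)\cite{Birge} and Lugosi and Mendelson (2020)\cite{LM}. Suppose that $2n$ observations are available, where $d\le n\le N$. From the first $n$, compute (\ref{est}) for every rank bound in $[d_0]$ and every $\rho=2^{-j}R$ with integer $0\le j\le\log_2n$, taking $\lambda$ as in Theorem \ref{thm1}. Let $\mathcal C$ be the set of these candidates.

Let $B$ be the largest odd integer not exceeding $d$, and form $B$ disjoint blocks of size $\lfloor n/B\rfloor$ from the other observations. Let $\mathsf M(\Theta,\Theta')$ be the median of the block averages of $\|\Theta\|_F^2-\|\Theta'\|_F^2-2y_i\langle X_i,\Theta-\Theta'\rangle$. Define
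\[
\widehat\Theta_{\rm ad}\in\underset{\Theta\in\mathcal C}{\operatorname{argmin}}\ \max\big\{\|\Theta-\Theta'\|_F:\ \Theta'\in\mathcal C,\ \mathsf M(\Theta,\Theta')\ge0\big\}.
\]

\begin{theorem}\label{thm3}
The estimator $\widehat\Theta_{\rm ad}$ uses only the data and $R$. For any $(\alpha,k,\sigma)$ and $r\in[d_0]$ such that conditions (1) and (2) hold, with probability at least $1-2e^{-\sqrt d}$,
\[
\|\widehat\Theta_{\rm ad}-\Theta^\star\|_F\le C(\rho^\star\wedge R).
\]
\end{theorem}

\section{Concluding remarks}\label{sec3}

We have shown that the difficulty of robust matrix completion is governed by two indices: the number $\alpha$ of moments, and the integrability $k$ of the conditional moment across entries. For $n\le d_1d_2$ the minimax Frobenius rate is attained adaptively in polynomial time, and heterogeneity costs nothing precisely when $k\ge2/(2-\alpha)$.

Some questions remain. For $n>d_1d_2$ our upper bound contains a logarithm, and we do not claim that it is optimal there. The sampling is uniform and $R$ is assumed known. The lower bound uses noise whose law depends on the entry, as the assumptions of \cite{LTZ} allow, so it does not apply to the smaller class of noise independent of $X$. Finally, the constants in our proofs are large, and we have not studied the numerical performance of the estimator.

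\appendix
\section*{Appendix A. Proofs}
\setcounter{section}{1}

\subsection{Preliminaries}

We regard observation $i$ as an edge joining the row and the column of $x_i$, in a bipartite multigraph whose vertices are the lines. Two parallel edges form a cycle of length two. Put $E_i=X_i/\sqrt N$. Real weights $(a_i)$ are called \emph{regular} if $\sum_{i:x_i\in v}a_i^2\le\Lambda^2$ for every line $v$. The variables $\xi_i$ are independent uniform signs, independent of the data. We use the following facts, in which the cells and weights are fixed and $t\ge1$.

\begin{itemize}
\item[(F1)] $\gamma_2(A)\le\sqrt{\operatorname{rank}(A)}\,\|A\|_{\max}$. By Grothendieck's inequality, $|\langle W,A\rangle|\le2\gamma_2(A)\max\zeta^TW\zeta'$, where the maximum is over sign vectors $\zeta,\zeta'$. See \cite{LMSS} for both.

\item[(F2)] If $(a_i)$ is regular and $\sum_{i:x_i=x}a_i^2\le\Lambda_0^2$ for each cell $x$, then $\E\|\sum_i\xi_ia_iE_i\|_{\op}\lesssim\Lambda+\Lambda_0\sqrt{\log2d}$. This is \cite[Theorem 3.1]{BvH}, after replacing the signs by Gaussian variables at the cost of a constant factor.

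\item[(F3)] For a bounded set of vectors $b$, the variable $G=\sup_b|\sum_i\xi_ib_i|$ satisfies $\|G\|_t\lesssim\E G+\sup_b(t\sum_ib_i^2)^{1/2}$. If $f_i$ is $a_i$-Lipschitz and $f_i(0)=0$, then
\[
\Big\|\sup_b\Big|\sum_i\xi_if_i(b_i)\Big|\Big\|_t\le2\Big\|\sup_b\Big|\sum_i\xi_ia_ib_i\Big|\Big\|_t .
\]
See \cite[Theorems 4.7 and 4.12]{LT}.

\item[(F4)] Independent variables $\phi_i\in[0,1]$ satisfy $\E\exp(\sum_i\phi_i)\le\exp(2\sum_i\E\phi_i)$, because $e^\phi\le1+2\phi$. If $J\ge0$ and $\E e^J\le e^s$, then $\|J\|_t\lesssim s+t$, by Markov's inequality.

\item[(F5)] If $(a_i)$ is regular and supported on a forest, then $\|\sum_ia_iE_i\|_{\op}\le2\Lambda$. Indeed, root each tree. The edges whose child is a column form a matrix whose rows have disjoint supports, so its norm is at most $\Lambda$. The other edges are treated symmetrically.
\end{itemize}

By (F1), $\Theta^\star$ is feasible in (\ref{est}). Since $\|A\|_\star\le\sqrt N\gamma_2(A)$, the two errors in Theorem \ref{thm1} never exceed $2R$ and $2\sqrt rR$. We may therefore assume $\rho^\star\le\rho\le R$ in its proof. We may also assume $k\le k_\alpha$, since lowering $k$ to $k_\alpha$ preserves condition (2) and $\theta$. Then $\alpha/(2\theta)=\alpha-1+1/k$.

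Put $p=\rho^2/R^2\in[\eta,1]$ and $V=R\tau_0=\rho\tau_1$. The definitions give
\begin{equation}\label{id}
R\le\tau_0=\sqrt p\,\tau_1\le\tau_1\le\Lambda,\quad \Lambda^2=\frac{nV}{d_0},\quad n\rho^2=\bar rdV,\quad npV=\bar rd\tau_0^2,\quad 1\le t\le\bar rd .
\end{equation}
Each line contains $x_i$ with probability at most $1/d_0$. Define
\[
\cD=\big\{\Delta:\ \|\Delta\|_F\le\rho,\ \ \|\Delta\|_\star\le\sqrt r\rho,\ \ \|\Delta\|_{\max}\le R/\sqrt N,\ \ \gamma_2(\Delta)\le R\sqrt{r/N}\big\},
\]
and write $\Delta_i=\langle X_i,\Delta\rangle$. For $\Delta\in\cD$ we have $|\Delta_i|\le R$ and $\E\Delta_i^2\le\rho^2$. By duality, for any weights,
\begin{equation}\label{dual}
\sup_{\cD}\Big|\sum_ia_i\Delta_i\Big|\le\sqrt{Nr}\,\rho\,\Big\|\sum_ia_iE_i\Big\|_{\op}
=\frac{n\rho^2}{\Lambda}\sqrt{\frac r{\bar r}}\,\Big\|\sum_ia_iE_i\Big\|_{\op}.
\end{equation}
For regular weights we also have
\begin{equation}\label{var}
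\sup_{\cD}\sum_ia_i^2\Delta_i^2\le(n\rho^2)^2/t .
\end{equation}
If $n>N$, this holds because the sum is at most $\Lambda^2N\rho^2$. If $n\le N$, the matrix $\sum_ia_i^2\operatorname{sign}(\Delta_i)E_i$ has absolute row and column sums at most $\Lambda^2$, hence operator norm at most $\Lambda^2$. By (\ref{dual}) the sum is then at most $R\Lambda n\rho^2=(n\rho^2)^2/\sqrt{prN}$, and $p\ge rd/N$ gives (\ref{var}).

In the proof of Theorem \ref{thm1}, the indices $n+1,\dots,2n$ refer to an independent copy of the sample, called the ghost sample.

\subsection{Auxiliary lemmas}

The first lemma is the only place where the proof of Theorem \ref{thm1} uses condition (2). We write $\E_x$ and $\E_v$ for expectation given that the sampled cell equals $x$ or lies in $v$.

\begin{lemma}\label{lem:mom}
There are a partition of the cells into sets $\cG$ and $\cB$, and a function $h\ge1$ with $\E h(x_1)^2\le4$, such that the following hold with $s_x=\tau_1/h(x)$.

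(a) $\PP(x_1\in\cB)\le3p$, \ $\E[(y_1^\circ)^21_{\{x_1\in\cB\}}]\le18pV$ \ and \ $\E[|z_1|1_{\{x_1\in\cB\}}]\le3pR$.

(b) For $x\in\cG$ and each line $v\ni x$,
\begin{gather*}
\E_x(y^\circ)^2\le6V,\qquad \E_x(z^2\wedge\tau_1^2)\le Vh(x),\qquad \E_x(|z|-s_x)_+\le\rho h(x),\\
\E_x(z^2\wedge s_x^2)\le V,\qquad \E_v(z^2\wedge s_x^2)\le V .
\end{gather*}
\end{lemma}

\begin{proof}
Let $u(x)=\E_x|\varepsilon|^\alpha/(R\tau_0^{\alpha-1})$. The inequality $\rho\ge\rho^\star$ gives $(\sigma/R)^\alpha\eta^{\alpha-1}\le p^{\alpha-1+1/k}$. As $\tau_0=Rp/\eta$, it follows that $\|u(x_1)\|_k\le p^{1/k}$. Let $w(x)$ be the largest of $u(x)$ and the averages of $u$ over the two lines through $x$. Set $\cB=\{w>1\}$ and $\cG=\{w\le1\}$. If $k=\infty$, then $\cB$ is empty. Otherwise Jensen's inequality gives $\E w(x_1)^k\le3p$. In both cases $\E[w(x_1)1_{\{x_1\in\cB\}}]\le3p$.

Since $|y-\varepsilon|\le R\le\tau_0$,
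\[
(y^\circ)^2\le2R^2+2(\varepsilon^2\wedge4\tau_0^2)\le2V+4|\varepsilon|^\alpha\tau_0^{2-\alpha},
\qquad |z|\le(|\varepsilon|-\tau_0)_+\le|\varepsilon|^\alpha\tau_0^{1-\alpha}.
\]
Hence $\E_x(y^\circ)^2\le2V+4Vw(x)$ and $\E_x|z|\le Rw(x)$. This proves (a) and the first bound in (b).

Let $h=1$ if $\alpha=2$, and $h=\max\{1,(w^k/p)^{1/2}\}$ otherwise. Then $\E h(x_1)^2\le4$. On $\cG$ we have $wp^{-(2-\alpha)/2}\le h^{2-\alpha}$. This is clear for $\alpha=2$, and follows from $w^{k_\alpha}\le w^k$ for $\alpha<2$. Thus, for $x\in\cG$ and $v\ni x$, both $\E_x|\varepsilon|^\alpha$ and $\E_v|\varepsilon|^\alpha$ are at most
\[
R\tau_0^{\alpha-1}w(x)=\rho\tau_1^{\alpha-1}p^{-(2-\alpha)/2}w(x)\le\rho\tau_1^{\alpha-1}h(x)^{2-\alpha}.
\]
The remaining bounds follow from $z^2\wedge s^2\le|\varepsilon|^\alpha s^{2-\alpha}$ and $(|z|-s)_+\le|\varepsilon|^\alpha s^{1-\alpha}$.
\end{proof}

For $i\in[2n]$ put
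\[
\omega_i=\Lambda^{-2}\big\{(y_i^\circ)^2+z_i^2\wedge\tau_1^2\big\}1_{\{x_i\in\cG\}}.
\]
A \emph{packing} $\cF$ is a possibly empty family of edge-disjoint cycles in the multigraph of the $2n$ observations. We write $i\in\cF$ if edge $i$ lies on one of its cycles. The next lemma is a weighted form of the counting argument of Erd\H os and Tetali \cite{ET}.

\begin{lemma}\label{lem:cyc}
For $\gamma>0$ and $1\le\ell\le\infty$,
\[
\E\sum_{\cF}\prod_{i\in\cF}(\gamma\omega_i)\le\exp\Big(\sum_{j=1}^{\ell}(28\gamma)^{2j}\Big),
\]
where the sum is over packings whose cycles have length at most $2\ell$.
\end{lemma}

\begin{proof}
Let $P$ be the matrix with entries $P_x=2n\E[\omega_11_{\{x_1=x\}}]$. By Lemma \ref{lem:mom} and (\ref{id}), $P_x\le14h(x)/d$, so $\|P\|_F\le28$. A packing of $q$ cycles has $q!$ orderings. Describe each cycle by a closed walk on the lines, starting at a row, and by an observation index for each step. All these indices are distinct, so the observations are independent. For fixed walks, the expected sum over indices is therefore at most the product of $\gamma P_x$ over all steps. Closed walks of length $2j$ have total weight $\gamma^{2j}\operatorname{tr}(PP^T)^j\le(28\gamma)^{2j}$. Hence packings of $q$ cycles contribute at most $(\sum_{j\le\ell}(28\gamma)^{2j})^q/q!$. Sum over $q\ge0$.
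\end{proof}

From now on let $L=\lceil2\log2d\rceil$ and $\ell=\lceil\log L\rceil$. Regularity alone does not give a dimension-free bound for a randomly signed matrix \cite{Seginer}. It does when there are no short cycles. A similar principle for unweighted regular graphs appears in \cite{MOP}.

\begin{lemma}\label{lem:girth}
If fixed regular weights $(a_i)$ are supported on a graph with no cycle of length at most $2\ell$, then $\E\|\sum_i\xi_ia_iE_i\|_{\op}\lesssim\Lambda$.
\end{lemma}

\begin{proof}
We may take $\Lambda=1$ and $0\le a_i\le1$. The graph is simple. Let $S$ be its symmetric adjacency matrix with entries $\xi_ia_i$, which has the same norm as $\sum_i\xi_ia_iE_i$. Since the graph is bipartite, each ball of radius $\ell$ induces a tree.

Let $v,v'$ be at distance at most $\ell$, and let $\Gamma$ be the shortest path between them. A walk of length $\ell$ from $v$ to $v'$ stays in the ball around $v$. It crosses the edges of $\Gamma$ an odd number of times and all other edges an even number of times. Removing the first crossing of each edge of $\Gamma$ leaves $|\Gamma|+1$ closed walks, whose lengths can be chosen in at most $2^\ell$ ways. By (F5), the closed walks of length $j$ at a vertex of the tree have total unsigned weight at most $2^j$. Therefore
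\[
(S^\ell)_{vv'}=\beta_{vv'}\prod_{i\in\Gamma}\xi_ia_i\qquad\text{with nonrandom } 0\le\beta_{vv'}\le4^\ell .
\]

Let $q=2L$ and expand $\operatorname{tr}(S^\ell)^q$ over cyclic sequences $(v_1,\dots,v_q)$. A term has nonzero mean only if its $q$ paths cover every edge an even number of times. Their union $H$ is then a connected graph containing $v_1$ with at most $q\ell/2$ edges, and the term is at most $4^{q\ell}\prod_{i\in H}a_i^2$. Each pair $(v_1,H)$ arises from at most $(q\ell)^q$ sequences.

For fixed $v_1$, the sum of $\prod_{i\in H}a_i^2$ over connected $H\ni v_1$ with $s$ edges is at most $4^s$. To see this, explore $H$ breadth first, and record at each vertex the incident edges of $H$ not yet recorded. The next vertex is determined by the earlier records. There are at most $s+1$ records, so their sizes can be chosen in at most $\binom{2s}{s}$ ways. At a given vertex, all records of a given size have total weight at most one, by regularity.

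Consequently $\E\|S\|_{\op}^{q\ell}\le\E\operatorname{tr}S^{q\ell}\le4d\,8^{q\ell}(q\ell)^q$. The lemma follows because $(4d)^{1/(q\ell)}\le e$ and $(q\ell)^{1/\ell}\le2e$.
\end{proof}

\begin{lemma}\label{lem:rad}
Let $(a_i)_{i\le2n}$ be regular weights, which may depend on all $2n$ observations, such that $a_i^2\le\Lambda^2\omega_i$. Then $G=\sup_{\cD}|\sum_i\xi_ia_i\Delta_i|$ satisfies $\|G\|_t\lesssim n\rho^2$.
\end{lemma}

\begin{proof}
Write $\E_\xi$ for expectation over the signs. By (F3) and (\ref{var}), applied conditionally on the observations, it suffices to show $\|\E_\xi G\|_t\lesssim n\rho^2$. If $n>N$, this follows from (\ref{dual}) and (F2) with $\Lambda_0=\Lambda$.

Let $n\le N$. We delete two sets of edges. First, in each cell delete all observations after the first $L$. If $n_x$ is the number of observations in cell $x$, this deletes $J_1=\sum_x(n_x-L)_+$ edges. Summing over sets $F$ of cells and using (F4),
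\[
\E e^{J_1}\le\sum_F\E\exp\Big(\sum_{x\in F}(n_x-L)\Big)\le(1+e^{4-L})^N\le\exp(e^4).
\]
Second, call edge $i$ large if $\omega_i>L^{-2}$. Delete a maximal packing of cycles of length at most $2\ell$ made of large edges, and let $J_2$ be its number of edges. Lemma \ref{lem:cyc} with $\gamma=eL^2$ gives
\[
\log\E e^{J_2}\le\ell(28eL^2)^{2\ell}\le\exp(C\log^2L)\lesssim\sqrt d\le t .
\]
Thus $\|J_1+J_2\|_t\lesssim t$.

Lemma \ref{lem:girth} applies to the remaining large edges. Fact (F2) applies to the other remaining edges, with $\Lambda_0^2=\Lambda^2/L$. We use (\ref{dual}) for these two groups, and the Cauchy--Schwarz inequality with (\ref{var}) for the deleted edges. This gives $\E_\xi G\lesssim n\rho^2\{1+\sqrt{(J_1+J_2)/t}\}$, which proves the lemma.
\end{proof}

For $I\subset[2n]$ and $b>0$, let
\[
T_v(I,b)=\max\Big\{s\in[0,\tau_1]:\ \sum_{i\in I:\,x_i\in v}z_i^2\wedge s^2\le b\Lambda^2\Big\}.
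\]
This level is positive. If it is below $\tau_1$, the constraint holds with equality. We compare $\widehat\tau_v=T_v([n],9)$ with two levels that are symmetric in the $2n$ observations:
\[
T_v^-=T_v([2n],9),\qquad T_v^+=T_v([2n],64^2).
\]
As before, a cell subscript means the minimum over the two lines through the cell. Always $T_v^-\le\widehat\tau_v\wedge T_v^+$, but $\widehat\tau_v$ may exceed $T_v^+$.

The \emph{owner} of edge $i$ is its endpoint with the smaller $T_v^+$, ties going to the row. Edge $i$ \emph{overflows} if $x_i\in\cG$ and $|z_i|\wedge\tau_1>T^+_{x_i}$. It is \emph{exceptional} if it overflows and its owner $v$ has $\widehat\tau_v>T_v^+$. By these definitions,
\begin{equation}\label{nonexc}
|\widetilde z_i|\le|z_i|\wedge T^+_{x_i}\qquad\text{if } i\le n,\ x_i\in\cG \text{ and $i$ is not exceptional}.
\end{equation}

\begin{lemma}\label{lem:exc}
The variable $S_{\rm ex}=\sup_{\cD}\sum_{i\le n,\ i\text{ exceptional}}|\widetilde z_i\Delta_i|$ satisfies $\|S_{\rm ex}\|_t\lesssim n\rho^2$.
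\end{lemma}

\begin{proof}
Condition on the unordered pairs formed by observations $i$ and $n+i$. This fixes the multigraph, the levels $T_v^+$, the owners and the overflowing edges. Independent fair coins decide which member of each pair belongs to the real sample.

Let $H$ be a set of lines with $T_v^+<\tau_1$. Put $K_v=(64\Lambda/T_v^+)^2$, $K_H=\sum_{v\in H}K_v$ and
\[
\phi_i=\sum_{v\in H:\,x_i\in v}\min\{(z_i/T_v^+)^2,1\}\in[0,2].
\]
Then $\sum_{i\le2n}\phi_i=K_H$. In particular, the lines in $H$ own at most $K_H$ overflowing edges. If $\widehat\tau_v>T_v^+$ for all $v\in H$, then $\sum_{i\le n}\phi_i\le9K_H/64^2$, and so $\sum_{i\le n}(\phi_{n+i}-\phi_i)\ge K_H/2$. Since $\sum_{i\le n}(\phi_{n+i}-\phi_i)^2\le2K_H$, Hoeffding's inequality bounds the conditional probability of this event by $e^{-K_H/16}$.

Choose a maximal family of cycles of exceptional edges whose sets of owners are pairwise disjoint. Delete every exceptional edge owned by one of these owners, and let $J$ be the number deleted. By maximality, the remaining exceptional edges form a forest.

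To bound $J$, sum over all families $\cF$ of cycles of overflowing edges with pairwise disjoint sets of owners. Let $H(\cF)$ be the set of all owners in $\cF$. Each such family is a packing, and each $v\in H(\cF)$ owns at most two of its edges. If $v$ owns an overflowing edge $i$, then $e^{-K_v/64}\le64/K_v\le\omega_i/64$. The conditional expectation of $e^{J/32}$ is therefore at most
\[
\sum_{\cF}e^{K_{H(\cF)}/32}\,e^{-K_{H(\cF)}/16}
=\sum_{\cF}\prod_{v\in H(\cF)}e^{-K_v/32}
\le\sum_{\cF}\prod_{i\in\cF}\frac{\omega_i}{64}.
\]
Lemma \ref{lem:cyc}, with $\gamma=1/64$ and no restriction on the lengths, gives $\E e^{J/32}\le e$. Hence $\|J\|_t\lesssim t$.

The weights $\pm\widetilde z_i/3$, $i\le n$, are regular by (\ref{thr}). Apply (F5) and (\ref{dual}) to the forest, and the Cauchy--Schwarz inequality with (\ref{var}) to the deleted edges. We obtain $S_{\rm ex}\le n\rho^2(6+3\sqrt{J/t})$, and the lemma follows.
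\end{proof}

The last lemma controls the bias. Let $\E'$ denote expectation over the ghost sample, and put $c_i=(|z_i|-T^-_{x_i})_+1_{\{x_i\in\cG\}}$.

\begin{lemma}\label{lem:bias}
$\big\|\sup_{\cD}\E'[c_{2n}|\Delta_{2n}|]\big\|_t\lesssim\rho^2$.
\end{lemma}

\begin{proof}
Let $T_v'=T_v([2n-1],8)$. These levels are independent of observation $2n$, and $T_v'\le T_v^-$ because $\tau_1\le\Lambda$. Let $s_v=\max_{x\in v\cap\cG}s_x$, with $s_v=0$ if $v\cap\cG$ is empty. Define
\[
D_v=(\Lambda/T_v')^2\,1_{\{T_v'<s_v\}},\qquad Q=\sum_vD_v .
\]
For a cell $x\in\cG$ with row $v$ and column $v'$,
\[
(|z|-T_x')_+\le(|z|-s_x)_++\frac{z^2\wedge s_x^2}{T_x'}1_{\{T_x'<s_x\}}
\le(|z|-s_x)_++(z^2\wedge s_x^2)\frac{\sqrt{D_v+D_{v'}}}{\Lambda}.
\]
Given the first $2n-1$ observations and $x_{2n}=x$, Lemma \ref{lem:mom} bounds the mean of $c_{2n}$ by $\rho h(x)+V\Lambda^{-1}\sqrt{D_v+D_{v'}}$. The average of $D_v+D_{v'}$ over all cells is at most $Q/d_0$, and $V^2/(\Lambda^2d_0)=\rho^2/(\bar rd)$. The Cauchy--Schwarz inequality over $x$ yields
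\[
\sup_{\cD}\E'[c_{2n}|\Delta_{2n}|]\le\rho^2\Big(2+\E'\sqrt{Q/(\bar rd)}\Big).
\]
By Jensen's inequality, it remains to prove $\|Q\|_t\lesssim\bar rd$.

Fix nonnegative integers $(q_v)$ and put
\[
\phi_i=\frac12\sum_{v\ni x_i}\min\Big\{\frac{q_v(z_i^2\wedge s_v^2)}{\Lambda^2},\ 1\Big\}\in[0,1].
\]
Lemma \ref{lem:mom} gives $\E_v(z^2\wedge s_v^2)\le V$, so $\sum_{i<2n}\E\phi_i\le\sum_vq_v$ by (\ref{id}). Suppose that $\lfloor D_v\rfloor=q_v$ for all $v$. Whenever $q_v\ge1$, we have $T_v'<s_v\le\tau_1$ and $T_v'\le\Lambda/\sqrt{q_v}$, and the constraint defining $T_v'$ is an equality. It follows that $\sum_{i<2n}\phi_i\ge4\sum_vq_v$. By (F4) this event has probability at most $\exp(-2\sum_vq_v)$. Summing over $(q_v)$,
\[
\E\exp\Big(\sum_v\lfloor D_v\rfloor\Big)\le(1-e^{-1})^{-2d}\le e^d .
\]
Each $D_v$ is zero or at least one, so $Q\le2\sum_v\lfloor D_v\rfloor$. Thus $\|Q\|_t\lesssim d+t\lesssim\bar rd$.
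\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proposition}\label{prop}
The variable $Z=\sup_{\cD}\langle\widehat\Sigma-\Theta^\star,\Delta\rangle$ satisfies $\|Z\|_t\lesssim\rho^2$.
\end{proposition}

\begin{proof}
Since $\langle\Theta^\star,\Delta\rangle=\E[(y_1^\circ+z_1)\Delta_1]$, we have $0\le nZ\le Z_\circ+Z_{\cB}+Z_{\cG}$, where
\begin{align*}
Z_\circ&=\sup_{\cD}\sum_{i\le n}\big(y_i^\circ\Delta_i-\E[y_i^\circ\Delta_i]\big),\\
Z_{\mathcal A}&=\sup_{\cD}\sum_{i\le n}\big(\widetilde z_i\Delta_i1_{\{x_i\in\mathcal A\}}-\E[z_i\Delta_i1_{\{x_i\in\mathcal A\}}]\big),\qquad\mathcal A\in\{\cB,\cG\}.
\end{align*}
We show that each of these nonnegative variables has $L_t$ norm $\lesssim n\rho^2$.

\emph{Step 1: the bounded part.} By symmetrization \cite[Lemma 6.3]{LT}, it suffices to bound $\sup_{\cD}|\sum_{i\le n}\xi_iy_i^\circ\Delta_i|$ in $L_t$. Put
\[
K=\frac{\Lambda^2}{\tau_0^2},\qquad F_v=\frac1{8\tau_0^2}\sum_{i\le n:\,x_i\in v\cap\cG}(y_i^\circ)^2,\qquad \widehat H=\{v:F_v>4K\}.
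\]
Let $I$ be the set of $i\le n$ such that $x_i$ lies in $\cB$ or in a line of $\widehat H$. Lemma \ref{lem:rad} applies to the weights $y_i^\circ/6$ on $[n]\setminus I$, so only the indices in $I$ remain.

Let $M=\sum_{i\in I}(y_i^\circ)^2$. Each observation contributes at most $1/2$ to each of two sums $F_v$, and $\E F_v\le K$ by Lemma \ref{lem:mom}. Summing over sets $H$ of lines and using (F4),
\[
\E\exp\Big(\frac12\sum_{v\in\widehat H}F_v\Big)\le\sum_H\E\exp\Big(\sum_{v\in H}(F_v-2K)\Big)\le2^{2d}.
\]
The variables $(y_i^\circ)^21_{\{x_i\in\cB\}}/(4\tau_0^2)$ lie in $[0,1]$, and their sum over $i\le n$ has mean at most $18npV/(4\tau_0^2)\le5\bar rd$. Hence (F4) gives $\|M\|_t\lesssim\bar rd\tau_0^2$.

Given the data, (F1) and the sub-Gaussian maximal inequality over at most $2^{2d}$ pairs of sign vectors yield $\E_\xi\sup_{\cD}|\sum_{i\in I}\xi_iy_i^\circ\Delta_i|\lesssim R\sqrt{rdM}$. Also $\sum_{i\in I}(y_i^\circ\Delta_i)^2\le R^2M$. By (F3), the $L_t$ norm of this supremum is
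\[
\lesssim R\sqrt{(rd+t)\|M\|_t}\lesssim\bar rdR\tau_0=n\rho^2 .
\]

\emph{Step 2: the excess on $\cB$.} We may assume that $\cB$ is nonempty. By Lemma \ref{lem:mom}(a),
\[
Z_{\cB}\le R\sum_{i\le n}(|z_i|\wedge\tau_1)1_{\{x_i\in\cB\}}+3n\rho^2,
\]
and the first term has mean at most $3n\rho^2$. By (F4),
\[
\|Z_{\cB}\|_t\lesssim n\rho^2+R\tau_1t=n\rho^2\Big(1+\frac{t}{\bar rd\sqrt p}\Big).
\]
If $n\le N$, then $p\ge\eta\ge1/d$ and $t=\bar r\sqrt d$. If $n>N$, then $t=\bar r$ and $3p\ge\PP(x_1\in\cB)\ge d^{-2}$. In both cases the last fraction is at most $\sqrt3$.

\emph{Step 3: the excess on $\cG$.} For $i\in[2n]$ and $s\in\mathbb R$ define
\[
f_i(s)=\Big\{\psi_{T^-_{x_i}}(z_i)\,s+\big(|z_i|\wedge T^+_{x_i}-|z_i|\wedge T^-_{x_i}\big)|s|\Big\}1_{\{x_i\in\cG\}},
\]
and let $S_0=\sup_{\cD}\sum_{i\le n}\{f_i(\Delta_i)-f_{n+i}(\Delta_{n+i})\}$. Swapping observations $i$ and $n+i$ preserves the joint law and the levels $T_v^\pm$. So $S_0$ has the same law as $\sup_{\cD}\sum_{i\le n}\xi_i\{f_i(\Delta_i)-f_{n+i}(\Delta_{n+i})\}$. The function $f_i$ vanishes at zero and has Lipschitz constant $(|z_i|\wedge T^+_{x_i})1_{\{x_i\in\cG\}}$. These constants, divided by $64$, satisfy the hypotheses of Lemma \ref{lem:rad}. Applying the contraction inequality in (F3) and Lemma \ref{lem:rad} to each half of the sample gives $\|S_0\|_t\lesssim n\rho^2$.

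Let $i\le n$ and $x_i\in\cG$. Since $T^-_{x_i}\le\widehat\tau_{x_i}$,
\[
|\widetilde z_i-\psi_{T^-_{x_i}}(z_i)|=|\widetilde z_i|-|z_i|\wedge T^-_{x_i}.
\]
Hence $\widetilde z_is\le f_i(s)+|\widetilde z_is|$ always, and by (\ref{nonexc}) we have $\widetilde z_is\le f_i(s)$ unless $i$ is exceptional. For $i>n$ we have $f_i(s)\le z_is1_{\{x_i\in\cG\}}+2c_i|s|$. Therefore, for every $\Delta\in\cD$,
\[
\sum_{i\le n}\widetilde z_i\Delta_i1_{\{x_i\in\cG\}}-\sum_{i>n}z_i\Delta_i1_{\{x_i\in\cG\}}
\le S_0+S_{\rm ex}+2\sum_{i>n}c_i|\Delta_i| .
\]
Apply $\E'$ for fixed $\Delta$, use the exchangeability of the ghost observations, and then take the supremum:
\[
Z_{\cG}\le\E'S_0+\E'S_{\rm ex}+2n\sup_{\cD}\E'[c_{2n}|\Delta_{2n}|].
\]
Jensen's inequality and Lemmas \ref{lem:exc} and \ref{lem:bias} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Proposition \ref{prop} and Markov's inequality, $Z\le C_0\rho^2$ with probability at least $1-e^{-t}$. We work on this event. Let $\Delta=\widehat\Theta-\Theta^\star$. Dividing $\Delta$ by $2+\|\Delta\|_F/\rho+\|\Delta\|_\star/(\sqrt r\rho)$ gives an element of $\cD$, so
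\[
\langle\widehat\Sigma-\Theta^\star,\Delta\rangle\le C_0\big(2\rho^2+\rho\|\Delta\|_F+\rho\|\Delta\|_\star/\sqrt r\big).
\]
The optimality of $\widehat\Theta$ gives
\[
\|\Delta\|_F^2\le2\langle\widehat\Sigma-\Theta^\star,\Delta\rangle+\lambda(\|\Theta^\star\|_\star-\|\widehat\Theta\|_\star).
\]
Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\Theta^\star$. Then $\operatorname{rank}(\Delta')\le2r$ and $\|\Theta^\star+\Delta''\|_\star=\|\Theta^\star\|_\star+\|\Delta''\|_\star$. Thus
\[
\|\Theta^\star\|_\star-\|\widehat\Theta\|_\star\le\|\Delta'\|_\star-\|\Delta''\|_\star\le2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_\star .
\]
With $C_1=4C_0$, the three displays combine to
\[
\|\Delta\|_F^2+2C_0\rho\|\Delta\|_\star/\sqrt r\le4C_0\rho^2+14C_0\rho\|\Delta\|_F .
\]
This implies $\|\Delta\|_F\lesssim\rho$, and then $\|\Delta\|_\star\lesssim\sqrt r\rho$.
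\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

We combine block matrices as in \cite{KLT} with two-point distributions as in \cite{DLLO}. Assume $d_1=d$, so that $r/d_2\le\eta\le1$. Fix $\pi\in[\eta,1]$ and $a\in[0,R]$, and put $b=\lfloor\pi d_2/r\rfloor\ge1$ and $q=\eta/\pi\le1$. In each row, divide the first $rb$ cells into $r$ consecutive blocks of $b$ cells. The $rd$ blocks cover a fraction of all cells that lies in $[\pi/2,\pi]$.

Give each block an independent uniform sign $\zeta$. Let $\sqrt N\Theta^\star$ equal $\zeta a$ on that block, and zero outside the blocks. Condition (1) holds. An observation in a block has response $\zeta a/q$ with probability $q$, and zero otherwise. All other responses are zero. Then $\E(\varepsilon\mid X)=0$. The noise vanishes if $q=1$. In general its conditional $\alpha$-th moment is at most $2a^\alpha q^{1-\alpha}$ on the blocks and zero elsewhere. With $\nu=\sigma\eta^{1-1/\alpha}/R$, condition (2) therefore holds if
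\begin{equation}\label{feas}
\pi=\eta\qquad\text{or}\qquad2(a/R)^\alpha\pi^{\alpha-1+1/k}\le\nu^\alpha .
\end{equation}

Since $qb/N\le1/n$ and $n\ge2$, a given block produces no nonzero response with probability at least $(1-1/n)^n\ge1/4$. In that case its sign is uniform given the data. Estimate each sign by the sign of the average of $\widetilde\Theta$ over the block, and let $J$ be the number of errors. Then $\E J\ge rd/8$ and $J\le rd$, so $\PP(J\ge rd/16)\ge1/16$. Each error contributes at least $a^2b/N$ to the squared loss. Hence, for some choice of the signs,
\[
\PP\big(\|\widetilde\Theta-\Theta^\star\|_F^2\ge a^2\pi/32\big)\ge1/16 .
\]

It remains to choose $(\pi,a)$ satisfying (\ref{feas}) with $a\sqrt\pi\gtrsim\rho^\star\wedge R$, where $\rho^\star=R(\sqrt\eta+\nu^\theta)$. If $\nu^\theta\le\sqrt\eta$, take $\pi=\eta$ and $a=R$. Otherwise, if $\nu\ge1$ or $k\ge k_\alpha$, take $\pi=1$ and $a=R(\nu\wedge1)/2$. In the remaining case $k<k_\alpha$ and $\eta<\nu^{2\theta}<1$. Take $\pi=\nu^{2\theta}$ and $a=R/2$, and note that $\pi^{\alpha-1+1/k}=\nu^\alpha$. \qed

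\subsection{Proof of Theorem \ref{thm3}}

All candidates are within $2R$ of $\Theta^\star$, so we may assume $\rho^\star\le R$. As before, assume $k\le k_\alpha$. Since $\rho^\star\ge R/\sqrt n$, the grid contains a value in $[\rho^\star,2\rho^\star]$. By Theorem \ref{thm1}, with probability at least $1-e^{-\sqrt d}$ some $\Theta_0\in\mathcal C$ satisfies $\|\Theta_0-\Theta^\star\|_F\le2C_2\rho^\star$. Condition on a first half of the sample for which this holds.

Fix $\Theta\in\mathcal C$ such that $U=\Theta-\Theta_0$ has $\|U\|_F\ge\rho^\star$. Define $q$ by $1/q=(1-1/k)/\alpha$. Then $q\in[2,\infty]$ and $2/q=2-1/\theta$. H\"older's inequality and $|\langle X,U\rangle|\le2R$ give
\[
\|\varepsilon\langle X,U\rangle\|_\alpha\le\sigma\|\langle X,U\rangle\|_q\le\sigma(2R)^{1/\theta-1}\|U\|_F^{2-1/\theta}.
\]
The variance of $\langle X,\Theta^\star\rangle\langle X,U\rangle$ is at most $R^2\|U\|_F^2$, and each block has at least $1/(2\eta)$ observations. The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_iW_i|^\alpha\le2\sum_i\E|W_i|^\alpha$ for independent centered $W_i$. So the mean absolute deviation of a block average of $y_i\langle X_i,U\rangle$ from $\langle\Theta^\star,U\rangle$ is
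\[
\lesssim R\sqrt\eta\,\|U\|_F+\sigma\eta^{1-1/\alpha}R^{1/\theta-1}\|U\|_F^{2-1/\theta}
\le\rho^\star\|U\|_F+(\rho^\star)^{1/\theta}\|U\|_F^{2-1/\theta}\le2\rho^\star\|U\|_F .
\]

By Markov's inequality, a block average deviates by more than $C\rho^\star\|U\|_F$ with probability at most $e^{-22}$. The median then does so with probability at most $2^Be^{-11B}\le e^{-5d}$. Moreover $|\mathcal C|\le d(1+2\log_2d)\le e^{2d}$. With probability at least $1-e^{-d}$, all such $\Theta$ therefore satisfy
\begin{align*}
\mathsf M(\Theta,\Theta_0)&\ge\|\Theta-\Theta^\star\|_F^2-\|\Theta_0-\Theta^\star\|_F^2-2C\rho^\star\|U\|_F\\
&\ge\|U\|_F\big(\|U\|_F-C_3\rho^\star\big),
\end{align*}
where $C_3=1+4C_2+2C$.

On this event, $\mathsf M(\Theta,\Theta_0)=-\mathsf M(\Theta_0,\Theta)>0$ whenever $\|\Theta-\Theta_0\|_F>C_3\rho^\star$. The criterion defining $\widehat\Theta_{\rm ad}$ is thus at most $C_3\rho^\star$ at $\Theta_0$, and it exceeds $C_3\rho^\star$ at every such $\Theta$. Hence $\|\widehat\Theta_{\rm ad}-\Theta_0\|_F\le C_3\rho^\star$, and the triangle inequality finishes the proof. \qed

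\begin{thebibliography}{99}\small
\bibitem{BvH} Bandeira, A.S., van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
\bibitem{Birge} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\bibitem{CZ} Cai, T.T., Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. \emph{Electron. J. Stat.} 10, 1493--1525.
\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem{ET} Erd\H os, P., Tetali, P. (1990). Representations of integers as the sum of $k$ terms. \emph{Random Structures Algorithms} 1, 245--261.
\bibitem{FWZ} Fan, J., Wang, W., Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49, 1239--1266.
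\bibitem{FLTZ} Fang, E.X., Liu, H., Toh, K.-C., Zhou, W.-X. (2018). Max-norm optimization for robust matrix recovery. \emph{Math. Program.} 167, 5--35.
\bibitem{FO} Feige, U., Ofek, E. (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27, 251--275.
\bibitem{HW} Han, Q., Wellner, J.A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.
\bibitem{JSS} Jain, V., Sah, A., Sawhney, M. (2020). Optimal and algorithmic norm regularization of random matrices. arXiv:2012.00175.
\bibitem{KMO} Keshavan, R.H., Montanari, A., Oh, S. (2010). Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} 56, 2980--2998.
\bibitem{KLT} Koltchinskii, V., Lounici, K., Tsybakov, A.B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.
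\bibitem{LLV} Le, C.M., Levina, E., Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 538--561.
\bibitem{LT} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LTZ} Li, K., Tang, S., Zhang, L. (2021). Robust parameter estimation of regression models under weakened moment assumptions. arXiv:2112.04358.
\bibitem{LN} Li, Y., Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\bibitem{LMSS} Linial, N., Mendelson, S., Schechtman, G., Shraibman, A. (2007). Complexity measures of sign matrices. \emph{Combinatorica} 27, 439--463.
\bibitem{LW} Liu, D., Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
\bibitem{LM} Lugosi, G., Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22, 925--965.
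\bibitem{Minsker} Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2871--2903.
\bibitem{MOP} Mohanty, S., O'Donnell, R., Paredes, P. (2020). Explicit near-Ramanujan graphs of every degree. \emph{Proc. 52nd ACM Symposium on Theory of Computing}.
\bibitem{NW} Negahban, S., Wainwright, M.J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13, 1665--1697.
\bibitem{RV} Rebrova, E., Vershynin, R. (2018). Norms of random matrices: local and global problems. \emph{Adv. Math.} 324, 40--83.
\bibitem{Seginer} Seginer, Y. (2000). The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9, 149--166.
\bibitem{SS} Srebro, N., Shraibman, A. (2005). Rank, trace-norm and max-norm. \emph{Proc. 18th Conference on Learning Theory}, 545--560.
\bibitem{SZF} Sun, Q., Zhou, W.-X., Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.
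\bibitem{TLSJ} Tajdini, A., Lee, J.C.H., Scarlett, J., Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.
\bibitem{vBE} von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\bibitem{WF} Wang, B., Fan, J. (2022). Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.
\bibitem{WZZZ} Wang, L., Zheng, C., Zhou, W., Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. \emph{Statist. Sinica} 31, 2153--2177.
\end{thebibliography}

\end{document}
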